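\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]

\title{\bf Subadditive Multivariate Expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Vector-valued risk measures that minimize an expected convex loss and are strictly subadditive, in the sense of inclusion of regions, are characterized in every dimension $d\ge2$.
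Under equivariance and non-crossing conditions, their loss must be the univariate expectile loss averaged over projections in a Student~$t$ distributed direction.
The resulting Student expectiles are elicitable, strictly subadditive, monotone in the convex order and ordered under marginalization.
The geometric expectiles of Herrmann, Hofert and Mailhot are not among them, and their conjectured subadditivity fails at every level.
Halving one coefficient of their loss restores it.
\end{abstract}

\section{Introduction}
Two properties are commonly asked of a risk measure that is used to set capital.
It should be subadditive, so that merging positions creates no risk, see \cite{ADEH}.
It should also be elicitable, so that competing forecasts can be ranked by a score, see \cite{Gneiting}.
For a single risk it is known how to have both.
The expectiles of \cite{NP} are the only coherent generalized quantiles, see \cite{BKMR}, and the only elicitable, law-invariant and coherent risk measures, see \cite{Ziegel} and \cite{DBBZ}.

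When capital is held against several business lines, it is natural to report a vector.
Vector-valued quantiles and expectiles are studied in \cite{BC}, \cite{Chaudhuri}, \cite{MRS} and \cite{KP}, among others.
Our starting point is the geometric expectile of \cite{HHM}, which is indexed by the unit ball and is elicitable by construction.
Since $\R^d$ has no canonical order, those authors formulated subadditivity as an inclusion between the regions swept out as the index varies.
They observed the inclusion in their numerical experiments and left its proof open.
They also asked whether the regions are ordered under marginalization, and which stochastic order they respect.

The positive results available so far concern objects of a different kind.
\cite{DP} and \cite{CO} build hyperplanes and convex regions from the expectiles of univariate projections, and these inherit coherence from the univariate case; see also \cite{LH}.
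\cite{MBPS} prove an inclusion of the above type for geometric extremiles, whose loss depends on the unknown distribution through ranks.
In the negative direction, \cite{MM} and \cite{AF} show that a vector-valued risk measure which is monotone and convex in the componentwise order ignores the dependence structure.
To our knowledge, it has not been determined which multivariate losses lead to subadditivity.

We answer this question for equivariant, non-crossing risk measures defined by a differentiable, strictly convex loss of the residual.
Theorem~\ref{thm:main} shows that, in every dimension $d\ge2$, strict subadditivity holds at a given level if and only if the loss is a multiple of
\begin{align*}
t\mapsto\E\big[\lambda(\ip{u+\xi}{t})\big].
\end{align*}
Here $\lambda$ is a univariate expectile loss, $u$ is the direction of the index up to sign, and $\xi$ is a spherical Student vector orthogonal to $u$, with $\nu>2$ degrees of freedom and scale $\nu^{-1/2}$.
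Strictness can be dropped unless the loss is exactly quadratic near $\pm u$, and subadditivity can then be replaced by monotonicity in the convex order.
Neither the Student distribution nor the quadratic growth of the loss is assumed.

The three questions of \cite{HHM} are settled as a consequence.
Geometric expectiles are not subadditive, not ordered under marginalization and not monotone in the convex order, whereas the new \emph{Student expectiles} have all three properties.
For $\nu=4$ the two losses differ in a single coefficient, and we deduce that geometric expectiles are subadditive up to a factor $\sqrt{9/8}\approx1.06$ in the level.
As $\nu\to\infty$ we recover the expectile regions of \cite{DP} and \cite{CO}, and the Euler allocation of the univariate expectile.

Section~\ref{sec:uni} recalls the univariate case, and Section~\ref{sec:def} sets up the framework and defines Student expectiles.
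Their properties are derived in Section~\ref{sec:prop}, and the characterization is proved in Section~\ref{sec:char}.
Section~\ref{sec:ill} contains the consequences for geometric expectiles and further examples, and Section~\ref{sec:con} concludes.

\section{Univariate Expectiles}\label{sec:uni}
We index expectiles by $r\in[0,1)$, which corresponds to the usual level $\tau=(1+r)/2$.
With $z_\pm=\max(\pm z,0)$ the loss is
\begin{align*}
\lambda_r(z)=\tau z_+^2+(1-\tau)z_-^2=\tfrac12\big(z^2+rz|z|\big).
\end{align*}
For a square integrable random variable $X$, the expectile $\ex_r(X)$ minimizes $\E[\lambda_r(X-c)]$.
The function $c\mapsto c-\E[X]-r\E|X-c|$ is strictly increasing and vanishes at $\ex_r(X)$, so that
\begin{align}\label{eq:uni}
c\le\ex_r(X)\quad\Longleftrightarrow\quad c-\E[X]\le r\,\E|X-c|.
\end{align}
Subadditivity follows from \eqref{eq:uni} and the triangle inequality.
Our aim is to find the multivariate losses for which this argument survives.

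\section{Multivariate Geometric Risk Measures}\label{sec:def}
We write $B$ for the open Euclidean unit ball of $\R^d$ and $\Sph$ for the unit sphere.
Given $u\in\Sph$, we decompose $t\in\R^d$ as
\begin{align*}
t=xu+y\omega,\qquad x=\ip{u}{t},\qquad y=\norm{t-xu},
\end{align*}
where, for $y>0$, $\omega$ is a unit vector orthogonal to $u$.
This notation is used throughout.
Subscripts $x$ and $y$ denote partial derivatives, and \emph{sublinear} means convex and positively homogeneous of degree one.
The probability space is atomless.

\subsection{Regular Risk Measures and Subadditivity}
For a family of losses $(L_\alpha)_{\alpha\in B}$ and a bounded random vector $X$, let
\begin{align*}
\rho_\alpha(X)=\argmin_{c\in\R^d}\E[L_\alpha(X-c)].
\end{align*}
\begin{Definition}[Regular geometric risk measure]
We call $\rho$ \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Each $L_\alpha\colon\R^d\to[0,\infty)$ is strictly convex and differentiable, and $L_\alpha(0)=0$.
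\item[(R2)] $L_{A\alpha}(At)=L_\alpha(t)$ for orthogonal $A$, and $\alpha\mapsto L_\alpha(t)$ is continuous on $B\setminus\{0\}$.
\item[(R3)] The map $\alpha\mapsto\rho_\alpha(X)$ is continuous on $B$. It is one-to-one if $X$ is not concentrated on a hyperplane.
\item[(R4)] $\rho_\alpha(\sigma X)=\sigma\rho_\alpha(X)$ for $\sigma>0$.
\end{itemize}
\end{Definition}
By (R1) the minimizer exists and is unique, so $\rho_\alpha$ is elicitable and translation equivariant.
Condition (R3) says that the contours do not cross.
We repeatedly use the standard fact that if finite convex functions converge pointwise to a function with a unique minimizer, then their minimizers converge to it.

For $0<r<1$ we consider the regions
\begin{align*}
A_r(X;\rho)=\{\rho_\alpha(X):\norm{\alpha}\le r\},\qquad
A_r(X,Y;\rho)=\{\rho_\alpha(X)+\rho_\alpha(Y):\norm{\alpha}\le r\}.
\end{align*}
The first notion below is due to \citet[Section~4.2]{HHM}.
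The second requires that diversification is strict unless the residuals point the same way.
\begin{Definition}[Subadditivity and convex order]
At level $r$, the risk measure $\rho$ is
\begin{itemize}
\item[1)] \emph{subadditive} if $A_r(X+Y;\rho)\subseteq A_r(X,Y;\rho)$ for all $X$ and $Y$;
\item[2)] \emph{strictly subadditive} if it is subadditive and, for $\norm{\alpha}=r$, the point $\rho_\alpha(X)+\rho_\alpha(Y)$ belongs to $A_r(X+Y;\rho)$ only when $X-\rho_\alpha(X)$ and $Y-\rho_\alpha(Y)$ almost surely lie on a common (random) ray from the origin;
\item[3)] \emph{monotone in the convex order} if $A_r(X;\rho)\subseteq A_r(Y;\rho)$ whenever $\E[f(X)]\le\E[f(Y)]$ for all convex $f$.
\end{itemize}
\end{Definition}

The \emph{geometric expectile} $e_\alpha$ belongs to the loss $\Lambda_\alpha(t)=\frac12\norm{t}(\norm{t}+\ip{\alpha}{t})$.
Conditions (R1) and (R4) are proved in \citet[Section~4]{HHM}, and (R2) and the continuity in (R3) are clear.
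Differentiating the loss shows that $c=e_\alpha(X)$ if and only if
\begin{align}\label{eq:geo}
c-\E[X]=\tfrac12M_X(c)\,\alpha,\qquad
M_X(c)=\E\Big[\norm{X-c}\,I+\frac{(X-c)(X-c)^\top}{\norm{X-c}}\Big],
\end{align}
where the integrand is zero if $X=c$.
For non-constant $X$ the matrix $M_X(c)$ is positive definite.
Hence $c$ determines $\alpha$, and geometric expectiles are regular.

\subsection{Student Expectiles}
Fix $\nu>2$ and let $S$ have density $k_\nu(s)\propto(1+s^2)^{-(\nu+1)/2}$.
Thus $\sqrt\nu\,S$ has a Student $t_\nu$ distribution, and $\E[S^2]=1/(\nu-2)$.
\begin{Definition}[Student expectiles]
For $0<r<1$ and $u\in\Sph$ let
\begin{align}\label{eq:loss}
\Lambda^\nu_{ru}(t)=\E[\lambda_r(x+yS)],
\end{align}
and let $\Lambda^\nu_0(t)=\norm{t}^2/2$.
The \emph{Student expectile} of a square integrable random vector $X$ is $e^\nu_\alpha(X)=\argmin_{c\in\R^d}\E[\Lambda^\nu_\alpha(X-c)]$.
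\end{Definition}
Let $\xi=G/\sqrt V$, where $G$ is standard normal on $u^\perp$ and $V\sim\chi^2_\nu$ is independent of $G$.
Then $x+yS$ has the law of $\ip{u+\xi}{t}$, which gives the form stated in the introduction.
Formula \eqref{eq:loss} is also a kernel-smoothed loss in the spirit of \cite{FGH}, with the orthogonal part of the residual as bandwidth.
On the line $\R u$ it reduces to $\lambda_r$.

Two values of $\nu$ give particularly simple expressions.
Let $\Phi_u(t)=\frac12(\norm{t}+\ip{u}{t})$ be the loss of \cite{Chaudhuri}, evaluated at a unit index.
\begin{Proposition}[Closed forms]\label{prop:closed}
With $\tau=(1+r)/2$ we have
\begin{align*}
\Lambda^4_{ru}(t)&=\tau\,\Phi_u(t)^2+(1-\tau)\,\Phi_{-u}(t)^2=\Lambda_{ru}(t)-\tfrac14y^2,\\
\Lambda^3_{ru}(t)&=\tfrac12\norm{t}^2+\tfrac r\pi\big(xy+\norm{t}^2\arctan(x/y)\big)\qquad(y>0).
\end{align*}
\end{Proposition}
\begin{proof}
We have $2\Lambda^\nu_{ru}=x^2+y^2/(\nu-2)+rg$ with $g=\E[(x+yS)|x+yS|]$.
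For fixed $y>0$, the function $g$ is determined by three properties: it is odd in $x$, $g_{xxx}=4k_\nu(x/y)/y$, and $g_x-2|x|\to0$ as $|x|\to\infty$.
With $k_4(0)=3/4$ and $k_3(0)=2/\pi$, differentiation shows that $x\norm{t}$ has these properties for $\nu=4$ and that $\frac2\pi(xy+\norm{t}^2\arctan(x/y))$ has them for $\nu=3$.
The formulas follow.
\end{proof}
Thus $e^4_\alpha$ arises from the univariate definition by replacing $z_\pm$ with $\Phi_{\pm u}(t)$.
Its loss is that of the geometric expectile with the term $y^2/2$ halved.

\section{Properties of Student Expectiles}\label{sec:prop}
In this section $d\ge1$ and all random vectors are square integrable.
We first study the loss and then transfer the results to its minimizer.

\subsection{Properties of $\Lambda^\nu_\alpha$}
The role of the absolute value in \eqref{eq:uni} is taken by the kernel
\begin{align*}
K(v,t)=K_\nu(v,t)=\norm{v}\,\norm{t}\;\E|\cos\varphi+S\sin\varphi|,
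\end{align*}
where $\varphi\in[0,\pi]$ is the angle between $v$ and $t$, and $K=0$ if either vector vanishes.
For $u\in\Sph$ this reads $K(u,t)=\E|x+yS|=\E|\ip{u+\xi}{t}|$.
For $\nu=3$ it is a multiple of the even part of the first-order arc-cosine kernel of \cite{CS}.

\begin{Lemma}[Properties of $K$]\label{lem:kernel}
The kernel $K$ is symmetric. In each argument it is sublinear, and differentiable away from the origin. Moreover:
\begin{itemize}
\item[(i)] for $v\ne0$, $K(v,s+t)=K(v,s)+K(v,t)$ only if $s$ and $t$ lie on a common ray from the origin;
\item[(ii)] $|\ip{v}{t}|\le K(v,t)\le|\ip{v}{t}|+\norm{v}\norm{t}/\sqrt{\nu-2}$, and the first inequality is an equality exactly when $v$ and $t$ are linearly dependent;
\item[(iii)] $K(u,t)$ is non-decreasing in $y$.
\end{itemize}
\end{Lemma}
\begin{proof}
Symmetry is clear, so it suffices to consider the second argument.
The representation $\E|\ip{u+\xi}{t}|$ gives sublinearity.
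It also gives differentiability, since $\ip{u+\xi}{t}\ne0$ almost surely for $t\ne0$.
Equality in (i), for $v=u$, means that $\ip{\theta}{s}\ip{\theta}{t}\ge0$ for all $\theta$ in the support $u+u^\perp$ of $u+\xi$.
The real multiples of these vectors are dense, so the inequality holds for all $\theta\in\R^d$, and (i) follows.
Part (ii) follows from Jensen's and the triangle inequality, as $S$ is centered and has full support.
Finally, $y\mapsto\E|x+yS|$ is even and convex, which gives (iii).
\end{proof}

The next identity drives all the positive results.
It expresses the gradient of the loss in the residual through the gradient $\nabla_1K$ of the kernel in the \emph{direction}.
\begin{Theorem}[Gradient identity]\label{thm:grad}
The loss $f=\Lambda^\nu_{ru}$ is strictly convex and differentiable, and
\begin{align}\label{eq:grad}
\nabla f(t)=\Big(uu^\top+\frac{I-uu^\top}{\nu-2}\Big)\big(t+r\nabla_1K(u,t)\big).
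\end{align}
For $y>0$ it satisfies
\begin{align}\label{eq:pde}
yf_{xx}-xf_{xy}=(\nu-2)f_y.
\end{align}
\end{Theorem}
\begin{proof}
Strict convexity and differentiability follow from $f(t)=\E[\lambda_r(\ip{u+\xi}{t})]$.
For $y>0$, and with $K=K(u,t)$, we have
\begin{align*}
f_x=x+rK,\qquad f_y=\frac{y}{\nu-2}+r\,\E\big[S|x+yS|\big].
\end{align*}
Since $((1+s^2)k_\nu(s))'=-(\nu-1)sk_\nu(s)$, integration by parts gives the Stein identity
$\E[(1+S^2)h'(S)]=(\nu-1)\E[Sh(S)]$ for Lipschitz $h$; see \cite{Stein}.
We apply it to $h(s)=|x+ys|$.
Using $yS^2\sgn(x+yS)=S|x+yS|-xS\sgn(x+yS)$, we obtain
\begin{align*}
(\nu-2)\,\E\big[S|x+yS|\big]=\E\big[(y-xS)\sgn(x+yS)\big]=yK_x-xK_y.
\end{align*}
This proves \eqref{eq:pde}.
Turning $u$ towards $\omega$ at unit speed changes $(x,y)$ at the rate $(y,-x)$.
Together with homogeneity and reflection symmetry this gives $\nabla_1K(u,t)=Ku+(yK_x-xK_y)\omega$, and \eqref{eq:grad} follows.
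For $y=0$ both sides of \eqref{eq:grad} equal $(x+r|x|)u$ by symmetry.
\end{proof}

\subsection{Properties of $e^\nu_\alpha$}
The loss is strictly convex and positive away from the origin, and it is homogeneous of degree two.
Hence $e^\nu_\alpha(X)$ exists, is unique, and satisfies (R4).
Writing $H_X(v,c)=\E[K(v,X-c)]$, we obtain the following counterpart of \eqref{eq:uni}.

\begin{Theorem}[Description of the regions]\label{thm:region}
Let $r\in[0,1)$ and $u\in\Sph$. Then $c=e^\nu_{ru}(X)$ if and only if
\begin{align}\label{eq:region}
\ip{v}{c-\E[X]}\le rH_X(v,c)\qquad\text{for all }v\in\R^d,
\end{align}
with equality for $v=u$.
The region $A_r(X;e^\nu)$ is the set of all $c$ satisfying \eqref{eq:region}.
\end{Theorem}
\begin{proof}
The case $r=0$ is trivial.
For $r>0$, the function $g(v)=rH_X(v,c)-\ip{v}{c-\E[X]}$ is sublinear and differentiable at $u$.
The matrix in \eqref{eq:grad} is invertible, so $c=e^\nu_{ru}(X)$ if and only if $\nabla g(u)=0$, that is, if and only if $u$ minimizes $g$.
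For a sublinear function this means $g\ge0=g(u)$.

As $H_X\ge0$, every point of $A_r(X;e^\nu)$ satisfies \eqref{eq:region}.
Conversely, let $c$ satisfy \eqref{eq:region}, and let $s\in[0,r]$ be the smallest level at which it does.
If $s=0$, then $c=\E[X]=e^\nu_0(X)$.
Otherwise compactness of $\Sph$ gives equality for some $u\in\Sph$, and $c=e^\nu_{su}(X)$.
\end{proof}

\begin{Corollary}[Regularity]\label{cor:reg}
The map $\alpha\mapsto e^\nu_\alpha(X)$ is continuous on $B$, and it is one-to-one if $X$ is not constant.
In particular $e^\nu$ is regular.
If $X$ is not concentrated on a line, the map is a homeomorphism onto $\R^d$.
\end{Corollary}
\begin{proof}
Put $\mu=\E[X]$.
Taking $v=c-\mu$ in \eqref{eq:region} and using Lemma~\ref{lem:kernel} gives
\begin{align}\label{eq:bound}
\norm{c-\mu}\le\frac{r}{1-r}\Big(1+\frac1{\sqrt{\nu-2}}\Big)\E\norm{X-\mu}.
\end{align}
The criterion of Theorem~\ref{thm:region} is a closed condition on $(r,u,c)$, so continuity follows.

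If $X$ is not constant, then $H_X(v,c)>0$ for $v\ne0$.
Thus $c=e^\nu_{ru}(X)$ determines $r$ as the maximum of $\ip{v}{c-\mu}/H_X(v,c)$ over $\Sph$.
If $r>0$ and $u,u'$ both give equality in \eqref{eq:region}, then $H_X(u+u',c)\ge H_X(u,c)+H_X(u',c)$.
Lemma~\ref{lem:kernel}(i) and the symmetry of $K$ then force $u=u'$.

If $X$ is not concentrated on a line, Lemma~\ref{lem:kernel}(ii) shows that the above maximum is less than one for every $c$.
The map is therefore onto, and it is a homeomorphism by invariance of domain.
\end{proof}

To prove an inclusion of regions we have to produce an index.
The following lemma does so from information on the boundary alone.
\begin{Lemma}[Covering]\label{lem:cover}
Let $0<r<1$ and let $f$ be a continuous map from $\{\norm{\alpha}\le r\}$ to $\R^d$ such that
\begin{align*}
\ip{u}{f(ru)-\E[Z]}\ge rH_Z(u,f(ru))\qquad\text{for all }u\in\Sph.
\end{align*}
Then the image of $f$ contains $A_r(Z;e^\nu)$.
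\end{Lemma}
\begin{proof}
Fix $c\in A_r(Z;e^\nu)$ and let $\Pi$ be the nearest-point projection onto $\{\norm{\alpha}\le r\}$.
By Brouwer's theorem, $\alpha\mapsto\Pi(\alpha+c-f(\alpha))$ has a fixed point $\alpha$.
If $\norm{\alpha}<r$, then $f(\alpha)=c$.
Otherwise $\alpha=ru$ and $c=f(ru)+su$ for some $s\ge0$.
Since $K(u,-su)=s$, we have $H_Z(u,c)\le H_Z(u,f(ru))+s$, and hence
\begin{align*}
\ip{u}{c-\E[Z]}\ge rH_Z(u,f(ru))+s\ge rH_Z(u,c)+(1-r)s.
\end{align*}
By \eqref{eq:region} this forces $s=0$.
\end{proof}

\begin{Theorem}[Strict subadditivity]\label{thm:sub}
For every $\nu>2$, Student expectiles are strictly subadditive at every level $r\in(0,1)$.
\end{Theorem}
\begin{proof}
Let $a=e^\nu_{ru}(X)$ and $b=e^\nu_{ru}(Y)$.
The equality in Theorem~\ref{thm:region} and the sublinearity of $K$ give
\begin{align}\label{eq:sum}
\ip{u}{a+b-\E[X+Y]}=rH_X(u,a)+rH_Y(u,b)\ge rH_{X+Y}(u,a+b).
\end{align}
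Lemma~\ref{lem:cover}, applied to $f(\alpha)=e^\nu_\alpha(X)+e^\nu_\alpha(Y)$ and $Z=X+Y$, proves subadditivity.
If $a+b\in A_r(X+Y;e^\nu)$, then \eqref{eq:region} turns \eqref{eq:sum} into an equality.
By Lemma~\ref{lem:kernel}(i), $X-a$ and $Y-b$ then lie on a common ray almost surely.
\end{proof}

The same tools give the other two properties asked for in \cite{HHM}.
\begin{Theorem}[Convex order and marginalization]\label{thm:cx}
For every $\nu>2$ and $r\in(0,1)$, Student expectiles are monotone in the convex order at level $r$.
Moreover, if $\pi$ is the projection onto the first $k<d$ coordinates, then
\begin{align}\label{eq:marg}
A_r(\pi X;e^\nu)\subseteq\big\{\pi\,e^\nu_{(\beta,0)}(X):\beta\in\R^k,\ \norm{\beta}\le r\big\}.
\end{align}
\end{Theorem}
\begin{proof}
Increasing $X$ in the convex order preserves $\E[X]$ and does not decrease $H_X(v,c)$, so the first claim follows from \eqref{eq:region}.
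For the second, let $u$ be a unit vector of $\R^k$ and $c=e^\nu_{(ru,0)}(X)$.
By Lemma~\ref{lem:kernel}(iii),
\begin{align*}
\ip{u}{\pi c-\E[\pi X]}=rH_X((u,0),c)\ge rH_{\pi X}(u,\pi c).
\end{align*}
Now apply Lemma~\ref{lem:cover} in $\R^k$ to $f(\beta)=\pi e^\nu_{(\beta,0)}(X)$.
\end{proof}

\section{Characterization of Student Expectiles}\label{sec:char}
We now prove the converse.
From here on $d\ge2$, and in this section all random vectors are bounded.
One degenerate case has to be singled out.
\begin{Definition}[Flat loss]
The loss is \emph{flat} at level $r$ if $L_{ru}$ coincides with a quadratic polynomial on a neighbourhood of $u$, and with a quadratic polynomial on a neighbourhood of $-u$.
\end{Definition}
By (R2) this does not depend on $u\in\Sph$.
The losses $\Lambda_{ru}$ and $\Lambda^\nu_{ru}$ are not flat, since their third derivatives in $x$ are positive for $y>0$.

\begin{Theorem}[Characterization]\label{thm:main}
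Let $d\ge2$, let $\rho$ be a regular geometric risk measure and let $r\in(0,1)$.
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\rho$ is strictly subadditive at level $r$.
\item[(b)] At level $r$, $\rho$ is subadditive and its loss is not flat.
\item[(c)] At level $r$, $\rho$ is monotone in the convex order and its loss is not flat.
\item[(d)] There are $a>0$, $\nu>2$ and $q\in(-1,1)\setminus\{0\}$ such that $L_{ru}=a\Lambda^\nu_{qu}$ for all $u\in\Sph$.
\end{itemize}
In this case $A_r(X;\rho)=A_{|q|}(X;e^\nu)$ for all $X$.
\end{Theorem}

The main work is to derive (d).
We do so from a weak consequence of both (b) and (c), namely
\begin{itemize}
\item[(S)] $A_r(Z;\rho)\subseteq A_r(Z+\varepsilon W;\rho)$ whenever $(Z,W)$ takes finitely many values and $\varepsilon$ is an independent symmetric random sign.
\end{itemize}
Monotonicity in the convex order gives (S) by Jensen's inequality.
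Subadditivity gives it as well.
Indeed, $X=Z+\varepsilon W$ and $Y=Z-\varepsilon W$ have the same law, so that (R4) yields
$2A_r(Z;\rho)=A_r(X+Y;\rho)\subseteq A_r(X,Y;\rho)=2A_r(X;\rho)$.
We assume (S) in Sections~\ref{ssec:moves} and~\ref{ssec:shape}.

\subsection{Perturbations of a Distribution}\label{ssec:moves}
Fix $u\in\Sph$ and write $L=L_{ru}$, $\psi_\alpha=\nabla L_\alpha$ and $\psi=\psi_{ru}$.
Note that $\rho_\alpha(X)=0$ if and only if $\E[\psi_\alpha(X)]=0$.
By (R2), $L$ is a function of $(x,y)$, and
\begin{align*}
\psi=Fu+L_y\,\omega,\qquad F=L_x.
\end{align*}
By (R1), $\psi$ is continuous, $\psi(0)=0$, $\ip{t}{\psi(t)}>0$ for $t\ne0$, and $L_y>0$ for $y>0$.

We use two facts from convex analysis.
Pointwise convergence of differentiable convex functions implies convergence of their gradients \citep[Theorem~25.7]{Rock}, so $\alpha\mapsto\psi_\alpha(t)$ is continuous on $B\setminus\{0\}$.
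By Alexandrov's theorem, the gradient of a differentiable convex function is differentiable almost everywhere \citep[Theorem~13.51]{RW}.
Let $D$ be the set of points with $y>0$ at which $\psi$ is differentiable.
It has full measure and is invariant under the orthogonal maps fixing $u$.

All measures below have finite support.
A non-zero positive measure $P$ on $D$ is \emph{balanced} if $\int\psi\,dP=0$.
Every finite set $T\subset D$ lies in the support of a balanced measure.
Indeed, $\ip{v}{\psi(v)}>0$ for $v\neq0$ and $D$ is dense, so the convex cone generated by $\psi(D)$ lies in no half-space.
It is therefore all of $\R^d$ and contains $-\sum_{t\in T}\psi(t)$.

A \emph{move at $z$} is a signed measure of one of the forms
\begin{align*}
\tfrac12\delta_{z+w}+\tfrac12\delta_{z-w}-\delta_z\quad(w\in\R^d),\qquad\qquad 2\delta_{z/2}-\delta_z.
\end{align*}
The first lemma says that moves cannot push the origin out of the region at level $r$.
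\begin{Lemma}[Moves]\label{lem:moves}
Let $P$ be balanced and not concentrated on a hyperplane.
Let $m_1,\ldots,m_n$ be moves at atoms of $P$, and let $a_j\ge0$ be such that $\sum_ja_j$ is smaller than the mass of every atom of $P$.
Then $Q=P+\sum_ja_jm_j$ satisfies $\int\psi_\alpha\,dQ\ne0$ whenever $\norm{\alpha}>r$.
\end{Lemma}
\begin{proof}
Let $\mathcal N$ be the class of positive measures $P'$ with $\int\psi_\beta\,dP'=0$ for some $\norm{\beta}\le r$.
Membership is unaffected by multiplying by a positive constant or changing the mass at the origin.
By (R4) it is also unaffected by the map $t\mapsto t/2$.

Let $P'=P''+a\delta_z\in\mathcal N$ with $P''\ge0$.
By (S), adding $a$ times a move of the first kind at $z$ keeps us in $\mathcal N$.
For the second kind, use (S) to split each atom $t$ of $P''$ equally between $0$ and $2t$, and then apply $t\mapsto t/2$.
Up to mass at the origin the result is $\frac12P''+a\delta_{z/2}$.
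Hence $P''+2a\delta_{z/2}\in\mathcal N$, as required.

Applying the moves one after another gives $Q\in\mathcal N$.
The support of $Q$ contains that of $P$, so by (R3) only one index $\alpha$ satisfies $\int\psi_\alpha\,dQ=0$, and its norm is at most $r$.
\end{proof}

Let $\mathcal K$ be the convex cone generated by the vectors $\int\psi\,dm$, where $m$ is a move at a point of $D$.
Let $\mathcal C=\{v:\ip{v}{k}\ge0\text{ for all }k\in\mathcal K\}$ be its dual cone.
By continuity, $v\in\mathcal C$ if and only if $\phi=\ip{v}{\psi}$ is midpoint convex and $2\phi(z/2)\ge\phi(z)$ for all $z$.
Since $\phi(0)=0$, this says that
\begin{align*}
\mathcal C=\{v\in\R^d:\ip{v}{\psi}\text{ is sublinear}\}.
\end{align*}

\begin{Lemma}[The dual cone]\label{lem:cone}
If the loss is not flat at level $r$, then $\mathcal C$ is one of the two rays $\{su:s\ge0\}$ and $\{su:s\le0\}$.
\end{Lemma}
\begin{proof}
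First we show that $\mathcal C$ contains $u$ or $-u$.
If not, there are moves $m_1,m_2$ at points of $D$ with $\int F\,dm_1>0>\int F\,dm_2$.
Let $\tilde m_i$ be the sum of $m_i$ and its image under the reflection $xu+y\omega\mapsto xu-y\omega$.
Choose a reflection-invariant balanced $P$ that charges the base points of these moves and is not concentrated on a hyperplane.
By (R2), the integrals of $\psi_{su}$ against $P$, $\tilde m_1$ and $\tilde m_2$ are multiples of $u$ for every $s$.
As $s\downarrow r$, the first tends to zero, while the other two tend to non-zero vectors with opposite signs.
For $s$ slightly larger than $r$, the first is therefore cancelled by a small non-negative multiple of one of the others.
This contradicts Lemma~\ref{lem:moves}.

Next suppose that $au+b\omega\in\mathcal C$ for some unit vector $\omega\perp u$ and $b\ne0$.
By (R2) the same is true for every unit vector $\omega\perp u$.
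Then $\mathcal C$ spans $\R^d$, so $\psi$ is positively homogeneous of degree one and $L$ of degree two.
Let $h(\eta)=L(u+\eta\omega)$ for $\eta\in\R$.
By Euler's relation, the restriction of $\ip{au\pm b\omega}{\psi}$ to this line is $a(2h-\eta h')\pm bh'$.
Both functions are convex, so in the sense of distributions
\begin{align*}
(b-a\eta)\,h'''\ge0\qquad\text{and}\qquad(-b-a\eta)\,h'''\ge0.
\end{align*}
Near $\eta=0$ the two factors are smooth and have opposite signs, so $h'''=0$ there.
As $h$ is even, $L$ is a linear combination of $x^2$ and $y^2$ near $u$.
The same argument on the line $-u+\eta\omega$, with $-a$ in place of $a$, shows that the loss is flat.
Hence $\mathcal C\subseteq\R u$.

Finally, if $\mathcal C$ contained both $u$ and $-u$, then $F$ would be linear, and by symmetry a multiple of $x$.
Then $L$ would be even, so that $L_{-ru}=L_{ru}$, contrary to (R3).
\end{proof}

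\subsection{The Shape of the Loss}\label{ssec:shape}
Assume that the loss is not flat at level $r$.
Replacing the family $(L_\alpha)$ by $(L_{-\alpha})$ changes neither the regions nor the assumptions.
We may thus suppose that $\mathcal C=\{su:s\ge0\}$.
Then $F$ is sublinear, and the closure of $\mathcal K$ is the half-space $\{\ip{u}{k}\ge0\}$.
Since $\mathcal K$ is convex, its interior is $\{\ip{u}{k}>0\}$.

We now turn the direction $u$.
Any first-order effect along $u$ could be offset by moves, and ruling this out produces a differential equation.
The linear algebra at the end of the proof is the argument behind Osband's principle for identification functions, see \cite{DFZ}.
\begin{Lemma}[Differential equation]\label{lem:pde}
There is a constant $\gamma$ such that $yF_x-xF_y=\gamma L_y$ on $D$.
\end{Lemma}
\begin{proof}
For $w\perp u$ let $R_\theta=\exp(\theta(wu^\top-uw^\top))$ and $u_\theta=R_\theta u$.
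For $t\in D$, the map $\theta\mapsto\psi_{ru_\theta}(t)=R_\theta\psi(R_\theta^\top t)$ has a derivative $\dot\psi_w(t)$ at $\theta=0$.
Writing $J=yF_x-xF_y$, the chain rule gives
\begin{align}\label{eq:dot}
\ip{u}{\dot\psi_w(t)}=\ip{w}{J(t)\,\omega-\psi(t)}.
\end{align}
We claim that $\int J\omega\,dP=0$ for every balanced $P$.

Suppose not.
By \eqref{eq:dot} we can choose $w$ such that $k=-\int\dot\psi_w\,dP$ satisfies $\ip{u}{k}>0$, so $k$ is interior to $\mathcal K$.
There are then moves $m_1,\ldots,m_n$ at points of $D$ such that the vectors $\int\psi\,dm_j$ span $\R^d$ and $k=\sum_ja_j\int\psi\,dm_j$ with all $a_j>0$.
Because of the spanning property, there is a $\delta>0$ such that, whenever $\norm{k'-k}<\delta$ and $\norm{\alpha-ru}<\delta$,
\begin{align}\label{eq:rep}
k'=\sum_ja_j'\int\psi_\alpha\,dm_j\qquad\text{for some }a_j'\in(0,2a_j).
\end{align}
Keeping $k$ fixed, we add a small multiple of a suitable balanced measure to $P$.
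We can thereby arrange that $P$ charges the base points of all $m_j$, is not concentrated on a hyperplane, and satisfies $\norm{-\int\dot\psi_w\,dP-k}<\delta$.

Now fix $\theta>0$ so small that $2\theta\sum_ja_j$ is below the mass of every atom of $P$, and that
\begin{align*}
\alpha=ru_\theta\qquad\text{and}\qquad k'=-\frac1\theta\int\psi_\alpha\,dP
\end{align*}
satisfy the two strict inequalities preceding \eqref{eq:rep}.
By continuity they still do so for $\alpha=su_\theta$ with $s$ slightly larger than $r$.
For this $\alpha$, equation \eqref{eq:rep} says that $Q=P+\theta\sum_ja_j'm_j$ satisfies $\int\psi_\alpha\,dQ=0$.
This contradicts Lemma~\ref{lem:moves} and proves the claim.

A signed measure on $D$ that annihilates $\psi$ is a difference of two balanced measures, as one sees by adding a large multiple of a balanced measure charging its support.
It therefore annihilates $J\omega$.
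Consequently there is a matrix $\Gamma$ with $J\omega=\Gamma\psi=F\,\Gamma u+L_y\Gamma\omega$ on $D$.
Replacing $\omega$ by $-\omega$ and subtracting gives $\Gamma\omega=(J/L_y)\,\omega$ for every unit vector $\omega\perp u$.
The left-hand side does not depend on $(x,y)$, so $J/L_y$ is constant.
\end{proof}

The Student density appears on solving this equation.
\begin{Lemma}[Solution]\label{lem:solve}
We have $\gamma>0$, and $L=a\Lambda^\nu_{qu}$ with $\nu=\gamma+2$ for some $a>0$ and $q\in(0,1)$.
\end{Lemma}
\begin{proof}
If $\gamma=0$, the Lipschitz function $F$ has zero angular derivative almost everywhere in the half-plane $y>0$.
Then $F(1,0)=F(-1,0)$, which contradicts $F(1,0)>0>F(-1,0)$.
So $\gamma\ne0$.
Since $F$ is homogeneous of degree one, Lemma~\ref{lem:pde} and continuity show that $L_y$ is too.
Hence $L$ is homogeneous of degree two.

Put $\ell(x)=L(x,1)$.
On the line $y=1$ we have $F=\ell'$, $L_y=2\ell-x\ell'$ and, almost everywhere, $F_y=\ell'-x\ell''$.
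Thus
\begin{align}\label{eq:ode}
(1+x^2)\ell''-x\ell'=\gamma\,(2\ell-x\ell')
\end{align}
almost everywhere.
As $\ell'$ is convex, it is locally absolutely continuous, so $\ell$ is a smooth solution of \eqref{eq:ode}.
Differentiating twice gives $(1+x^2)\ell''''+(\gamma+3)x\ell'''=0$, that is,
\begin{align*}
\ell'''(x)=C\,(1+x^2)^{-(\gamma+3)/2}.
\end{align*}
Convexity of $\ell'$ gives $C\ge0$.
If $C=0$, then $L$ is a linear combination of $x^2$, $xy$ and $y^2$.
Differentiability at $y=0$ excludes the term $xy$, and the loss would be flat.
So $C>0$.
Then $\ell''$ is non-negative and strictly increasing, whence $\ell''(0)>0$.
Evaluating \eqref{eq:ode} at zero gives $\gamma=\ell''(0)/(2\ell(0))>0$.

Let $\nu=\gamma+2$.
Equation \eqref{eq:pde} holds at every level, so both $\ell_0(x)=\E[(x+S)^2]$ and $\ell_1(x)=\E[(x+S)|x+S|]$ solve \eqref{eq:ode}.
They are linearly independent, and hence $\ell=\frac12(a\ell_0+b\ell_1)$ for some $a$ and $b$.
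From $\ell'''=2bk_\nu$ we get $b>0$, and from $0<L(-u)=(a-b)/2$ we get $a>b$.
The claim follows with $q=b/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of (b) and (c) implies (S), and hence (d) by Lemma~\ref{lem:solve} and (R2).
Negative values of $q$ account for the possible passage to $(L_{-\alpha})$.

Assume (a), and suppose that the loss is flat, so that $\psi$ is affine near $u$.
The vectors $\psi(u)$ and $\psi(-u)$ are multiples of $u$ with opposite signs.
There is thus a $Z$ taking the two values $\pm u$ with $\rho_{ru}(Z)=0$.
Let $W$ be a small non-zero vector orthogonal to $u$ on $\{Z=u\}$, and zero otherwise.
For $X=Z+\varepsilon W$ and $Y=Z-\varepsilon W$ we get $\rho_{ru}(X)=\rho_{ru}(Y)=\rho_{ru}(X+Y)=0$.
However, $X$ and $Y$ do not lie on a common ray when $Z=u$.
This contradiction proves (b).

Finally assume (d), without loss of generality with $q>0$.
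The map $f_X(\beta)=\rho_{r\beta/q}(X)$ is continuous on $\{\norm{\beta}\le q\}$ and equals $e^\nu_\beta(X)$ on the boundary.
Lemma~\ref{lem:cover} gives $A_q(X;e^\nu)\subseteq A_r(X;\rho)$.

For the reverse inclusion, suppose first that $X$ is not concentrated on a hyperplane.
Let $g$ be $f_X$ followed by the inverse of the homeomorphism in Corollary~\ref{cor:reg}.
Then $g$ is continuous, one-to-one, and the identity on the boundary.
By invariance of domain, $\norm{g}$ has no maximum in the interior, so $\norm{g}\le q$, which is the required inclusion.
For general $X$, apply this to $X+\delta U$ with $U$ independent and uniform on $B$.
As $\delta\to0$ the minimizers converge, and \eqref{eq:region} passes to the limit.

The regions therefore coincide, and (c) follows from Theorem~\ref{thm:cx}.
The proof of Theorem~\ref{thm:sub} uses only continuity and boundary values, so it applies to $f_X+f_Y$ and gives (a).
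\end{proof}

\section{Illustration}\label{sec:ill}
We apply the preceding results to geometric expectiles, identify the limit $\nu\to\infty$, and show that the flat alternative does occur.

\subsection{Geometric Expectiles Are Not Subadditive}
\begin{Corollary}[Failure at every level]\label{cor:fail}
For every $d\ge2$ and $r\in(0,1)$, geometric expectiles are neither subadditive nor monotone in the convex order at level $r$.
\end{Corollary}
\begin{proof}
They are regular and their loss is not flat, so either property would give $\Lambda_{ru}=a\Lambda^\nu_{qu}$.
The part of $\Lambda_{ru}$ that is even in $x$ is $(x^2+y^2)/2$, which forces $\nu=3$.
The odd part is $rx\norm{t}/2$, whose third derivative in $x$ forces $\nu=4$.
\end{proof}

The following example can be checked by hand, and it also settles the question on marginalization.
On four equally likely states consider
\begin{center}
\begin{tabular}{ccccc}
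\hline
State & 1 & 2 & 3 & 4\\
\hline
$Z$ & $(60,0)$ & $(60,0)$ & $(405,540)$ & $(-345,-460)$\\
$X$ & $(60,11)$ & $(60,-11)$ & $(405,540)$ & $(-345,-460)$\\
$Y$ & $(60,-11)$ & $(60,11)$ & $(405,540)$ & $(-345,-460)$\\
$\tilde X$ & $(60,0,11)$ & $(60,0,-11)$ & $(405,540,0)$ & $(-345,-460,0)$\\
\hline
\end{tabular}
\end{center}
Then $X+Y=2Z$ and $\pi\tilde X=Z$, the vectors $X$ and $Y$ have the same law, and $\E[Z]=\E[X]=(45,20)$.
All norms are integers, and \eqref{eq:geo} gives
\begin{align*}
2M_Z(0)=N=\begin{pmatrix}970&300\\300&1085\end{pmatrix},\qquad
2M_X(0)=N+\tfrac1{61}\diag(1,182).
\end{align*}
The matrix $2M_{\tilde X}(0)$ is block diagonal, with upper block $N+\frac1{61}\diag(1,61)$.
In each case the origin is the geometric expectile for exactly one index, namely
\begin{align*}
\alpha_Z&=-\tfrac{2}{19249}\,(1713,\,236),&\norm{\alpha_Z}&=0.1796644\ldots,\\
\alpha_X&=-\tfrac{1220}{3592111757}\,(524103,\,71984),&\norm{\alpha_X}&=0.1796738\ldots,\\
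\alpha_{\tilde X}&=-\tfrac{1220}{3584952066}\,(523014,\,71984,\,0),&\norm{\alpha_{\tilde X}}&=0.1796655\ldots.
\end{align*}
Take $r=0.179665$.
The origin belongs to $A_r(X+Y;e)=2A_r(Z;e)$, but not to $A_r(X,Y;e)=2A_r(X;e)$.

By reflection symmetry, the third coordinate of $e_{(\beta,0)}(\tilde X)$ vanishes.
Hence $\pi e_{(\beta,0)}(\tilde X)=0$ only if $(\beta,0)=\alpha_{\tilde X}$, whereas $0\in A_r(\pi\tilde X;e)$.
The analogue of \eqref{eq:marg} for geometric expectiles, suggested in \citet[Section~5.4]{HHM}, is therefore false.

\subsection{Comparing Geometric and Student Expectiles}
The violations above are very small.
The next result bounds them uniformly in the dimension and the distribution, which helps to explain why they are hard to see in simulations.
\begin{Proposition}[Approximate subadditivity]
Let $\kappa=\sqrt{9/8}$ and $0<r<1/\kappa$. For square integrable $X$ and $Y$,
\begin{align*}
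A_r(X;e^4)&\subseteq A_r(X;e)\subseteq A_{\kappa r}(X;e^4),\\
A_r(X+Y;e)&\subseteq A_{\kappa r}(X,Y;e).
\end{align*}
\end{Proposition}
\begin{proof}
Differentiating the first formula of Proposition~\ref{prop:closed} in $x$ gives $K_4(u,t)=\frac12(\norm{t}+x^2/\norm{t})$.
Thus, for $\nu=4$ and $v\in\Sph$, we have $H_X(v,c)=\frac12v^\top Mv$ with $M=M_X(c)$.
By \eqref{eq:geo}, the point $c=e_{su}(X)$ satisfies $\ip{u}{c-\E[X]}=sH_X(u,c)$.
Lemma~\ref{lem:cover} gives the first inclusion.
Combined with \eqref{eq:sum}, it also gives $A_s(X+Y;e^4)\subseteq A_s(X,Y;e)$ for all $s\in(0,1)$.

The eigenvalues of $M$ lie in $[m,2m]$, where $m=\E\norm{X-c}$.
As in the proof of Kantorovich's inequality, $(M-mI)(2mI-M)$ is positive semi-definite, so that
\begin{align*}
3m\,v^\top Mv\ge\norm{Mv}^2+2m^2\ge2\sqrt2\,m\norm{Mv}.
\end{align*}
For $c=e_\alpha(X)$ with $\norm{\alpha}\le r$ we obtain $\ip{v}{c-\E[X]}\le\frac r2\norm{Mv}\le\kappa rH_X(v,c)$.
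By Theorem~\ref{thm:region} this is the second inclusion.
Applying it to $X+Y$ and taking $s=\kappa r$ above gives the last one.
\end{proof}

\subsection{Large Degrees of Freedom}
The expectile region of \cite{DP} and \cite{CO} is
\begin{align*}
E_r(X)=\{c:\ip{v}{c}\le\ex_r(\ip{v}{X})\text{ for all }v\in\R^d\}.
\end{align*}
Student expectiles connect it with the geometric approach.
\begin{Proposition}[Limit as $\nu\to\infty$]
Let $X$ be square integrable and $r\in(0,1)$.
The regions $A_r(X;e^\nu)$ contain $E_r(X)$ and converge to it in Hausdorff distance as $\nu\to\infty$.
If $\ip{u}{X}$ has no atom at $z=\ex_r(\ip{u}{X})$, then
\begin{align*}
e^\nu_{ru}(X)\to\frac{\E[wX]}{\E[w]},\qquad w=1+r\sgn(\ip{u}{X}-z).
\end{align*}
\end{Proposition}
\begin{proof}
By \eqref{eq:uni}, $E_r(X)$ is described by \eqref{eq:region} with $K(v,t)$ replaced by $|\ip{v}{t}|$.
The inclusion follows from Lemma~\ref{lem:kernel}(ii).
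The same lemma and \eqref{eq:bound} show that the regions are uniformly bounded for $\nu\ge3$ and that all their limit points lie in $E_r(X)$.
This gives Hausdorff convergence.

Let $c$ be a limit point of $e^\nu_{ru}(X)$.
The function $v\mapsto r\E|\ip{v}{X-c}|-\ip{v}{c-\E[X]}$ is non-negative and vanishes at $u$, so $\ip{u}{c}=z$.
As there is no atom at $z$, the function is differentiable at $u$.
Its gradient $\E[w(X-c)]$ must vanish, which determines $c$.
\end{proof}
The limit is the Euler allocation of the expectile of the portfolio $\ip{u}{X}$, see \cite{EKT}.
This allocation is thus a limit of elicitable and subadditive vectors.

\subsection{A Flat Loss}
Flatness cannot be omitted from Theorem~\ref{thm:main}(b).
The loss $L_{ru}(t)=\lambda_r(x)+y^2/2$ is flat and gives the regular risk measure
\begin{align*}
\rho_{ru}(X)=\E[X]+\ex_r\big(\ip{u}{X-\E[X]}\big)\,u.
\end{align*}
Both $A_r(X+Y;\rho)$ and $A_r(X,Y;\rho)$ are star-shaped about $\E[X+Y]$.
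Their radial functions are ordered because $\ex_r$ is subadditive, so $\rho$ is subadditive.
However, $\rho_{ru}(X)$ depends only on the mean and on the law of one projection.

\section{Conclusion}\label{sec:con}
We have determined the regular geometric risk measures that are strictly subadditive.
At each level they are Student expectiles, so that the degrees of freedom are the only parameter beyond those of the univariate theory.
They retain the elicitability and equivariance of geometric expectiles.
In addition they are subadditive, monotone in the convex order and ordered under marginalization, all of which fails for geometric expectiles.
In practice, the loss $\tau\Phi_u^2+(1-\tau)\Phi_{-u}^2$ provides these properties at no additional computational cost.

The characterization has limits.
It concerns losses that are functions of the residual, and it does not list the flat losses that are subadditive without being strictly so.
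We do not claim monotonicity in the componentwise order.
Moreover, by Corollary~\ref{cor:reg}, extreme Student expectiles leave the convex hull of a bounded support that is not contained in a line.
Large values of $\nu$ reduce this effect at a fixed level, and the choice of $\nu$ in estimation and backtesting remains to be studied.

\begin{thebibliography}{99}

\bibitem[Ararat and Feinstein(2024)]{AF}
\c{C}.~Ararat and Z.~Feinstein. On the separability of vector-valued risk measures. arXiv:2407.16878, 2024.

\bibitem[Artzner et~al.(1999)]{ADEH}
P.~Artzner, F.~Delbaen, J.-M.~Eber and D.~Heath. Coherent measures of risk. \emph{Mathematical Finance}, 9:203--228, 1999.

\bibitem[Bellini et~al.(2014)]{BKMR}
F.~Bellini, B.~Klar, A.~M\"uller and E.~Rosazza~Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.

\bibitem[Breckling and Chambers(1988)]{BC}
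J.~Breckling and R.~Chambers. M-quantiles. \emph{Biometrika}, 75:761--771, 1988.

\bibitem[Cascos and Ochoa(2021)]{CO}
I.~Cascos and M.~Ochoa. Expectile depth: Theory and computation for bivariate datasets. \emph{Journal of Multivariate Analysis}, 184:104757, 2021.

\bibitem[Chaudhuri(1996)]{Chaudhuri}
P.~Chaudhuri. On a geometric notion of quantiles for multivariate data. \emph{Journal of the American Statistical Association}, 91:862--872, 1996.

\bibitem[Cho and Saul(2009)]{CS}
Y.~Cho and L.~K.~Saul. Kernel methods for deep learning. In \emph{Advances in Neural Information Processing Systems 22}, 2009.

\bibitem[Daouia and Paindaveine(2019)]{DP}
A.~Daouia and D.~Paindaveine. From halfspace M-depth to multiple-output expectile regression. arXiv:1905.12718, 2019.

\bibitem[Delbaen et~al.(2016)]{DBBZ}
F.~Delbaen, F.~Bellini, V.~Bignozzi and J.~F.~Ziegel. Risk measures with the CxLS property. \emph{Finance and Stochastics}, 20:433--453, 2016.

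\bibitem[Dimitriadis et~al.(2024)]{DFZ}
T.~Dimitriadis, T.~Fissler and J.~Ziegel. Osband's principle for identification functions. \emph{Statistical Papers}, 65:1125--1132, 2024.

\bibitem[Emmer et~al.(2015)]{EKT}
S.~Emmer, M.~Kratz and D.~Tasche. What is the best risk measure in practice? A comparison of standard measures. \emph{Journal of Risk}, 18(2):31--60, 2015.

\bibitem[Fernandes et~al.(2021)]{FGH}
M.~Fernandes, E.~Guerre and E.~Horta. Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics}, 39:338--357, 2021.

\bibitem[Gneiting(2011)]{Gneiting}
T.~Gneiting. Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106:746--762, 2011.

\bibitem[Herrmann et~al.(2018)]{HHM}
K.~Herrmann, M.~Hofert and M.~Mailhot. Multivariate geometric expectiles. \emph{Scandinavian Actuarial Journal}, 2018(7):629--659, 2018. Section numbers refer to arXiv:1704.01503.

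\bibitem[Konen and Paindaveine(2022)]{KP}
D.~Konen and D.~Paindaveine. Multivariate $\rho$-quantiles: A spatial approach. \emph{Bernoulli}, 28:1912--1934, 2022.

\bibitem[Linh and Hamel(2023)]{LH}
H.~T.~K.~Linh and A.~H.~Hamel. Set-valued expectiles for ordered data analysis. arXiv:2312.09930, 2023.

\bibitem[Maume-Deschamps et~al.(2017)]{MRS}
V.~Maume-Deschamps, D.~Rulli\`ere and K.~Said. Multivariate extensions of expectiles risk measures. \emph{Dependence Modeling}, 5:20--44, 2017.

\bibitem[Merlo et~al.(2026)]{MBPS}
L.~Merlo, V.~Bignozzi, L.~Petrella and N.~Salvati. Multivariate M-extremiles. arXiv:2610.25492, 2026.

\bibitem[Molchanov and M\"uhlemann(2021)]{MM}
I.~Molchanov and A.~M\"uhlemann. Nonlinear expectations of random sets. \emph{Finance and Stochastics}, 25:5--41, 2021.

\bibitem[Newey and Powell(1987)]{NP}
W.~K.~Newey and J.~L.~Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.

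\bibitem[Rockafellar(1970)]{Rock}
R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Rockafellar and Wets(1998)]{RW}
R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[Stein(1986)]{Stein}
C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[Ziegel(2016)]{Ziegel}
J.~F.~Ziegel. Coherence and elicitability. \emph{Mathematical Finance}, 26:901--918, 2016.

\end{thebibliography}
\end{document}
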